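\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\cB}{\overline B}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{CONVEXIFIED INDUCTION AND OPTIMAL MODULI OF NONLINEAR REGULARITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

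\begin{abstract}
The induction theorem and the regularity criteria of Khanh, Kruger and Thao require an approximate solution of an inclusion at every step of an iteration. We show that an approximate solution of the \emph{convexified} inclusion is enough, and we determine the resulting modulus of regularity. For mappings into Hilbert spaces of dimension at least two and into $\ell_q$, $1<q\le2$, this gives a necessary and sufficient integral test. For an arbitrary Banach range space of dimension at least two, the critical H\"older exponent is computed in terms of the smoothness index of the space. For instance, let $f$ be a Lipschitz mapping from a complete metric space into a Hilbert space, and suppose that the convex hull of $f(B(u,r))$ contains $B(f(u),ar^k)$ for all $u$ and all small $r$. If $1<k<3/2$, then $f$ is H\"older regular of order $(3-2k)/(2-k)$. This order is optimal, and for $k=3/2$ the mapping need not be open.
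\end{abstract}

\section{Introduction}

A set-valued mapping $F:X\rightrightarrows Y$ between metric spaces is \emph{metrically regular} at $(\bx,\by)\in\gph F$ with \emph{functional modulus} $\omega$ if
\begin{equation}\label{reg}
d(x,F^{-1}(y))\le\omega(d(y,F(x)))\quad\text{for all $(x,y)$ near $(\bx,\by)$}.
\end{equation}
When $\omega(t)=Ct^\kappa$, one speaks of \emph{H\"older regularity of order $\kappa$}. If $\omega(t)\to0$ as $t\downarrow0$, then \eqref{reg} implies that $F$ is \emph{open} at $(\bx,\by)$, that is, it maps neighbourhoods of $\bx$ onto neighbourhoods of $\by$. For the theory and its applications, see \cite{BZ,Iof13,Iof17}.

The oldest way to prove \eqref{reg} is to correct an approximate solution repeatedly. This method was put in abstract form by Pt\'ak \cite{Pta} and Khanh \cite{Kha}. Khanh, Kruger and Thao \cite{KKT} revised Khanh's \emph{induction theorem} and based a theory of nonlinear regularity on it. A typical case of their criterion \cite[Theorem~4.7(iii)]{KKT} reads as follows. Let $X$ be complete, $\gph F$ closed, $\theta\in(0,1)$, and suppose that
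\begin{equation}\label{old}
d\big(y,F(B(u,m(h)))\big)<\theta h\quad\text{whenever}\quad d(y,F(u))<h.
\end{equation}
Then $F$ is regular with modulus $\sum_{n\ge0}m(\theta^nt)$, provided that this function is finite, nondecreasing and upper semicontinuous. Later work has treated partial metric spaces \cite{HK}, regularity on fixed sets \cite{THN}, incomplete spaces \cite{Cib}, and directional and orbital regularity \cite{DTT}. The iterative and Ekeland-type arguments in this literature move from one point to one better point and add up the lengths of the moves.

In this article, the better point is replaced by a finite family of points which is better only on average. In a Banach space $Y$, this means that the image of the ball in \eqref{old} is replaced by its convex hull. A model assumption is
\begin{equation}\label{H}
\cB(v,h)\subset\cco\Big(F\big(\cB(u,Mh^\alpha)\big)\cap\cB(v,Mh^\gamma)\Big)
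\end{equation}
for some $M>0$, all $(u,v)\in\gph F$ near $(\bx,\by)$ and all small $h>0$. By the separation theorem, \eqref{H} can be checked one linear functional at a time, without solving any equation.

The closest earlier results are those of Frankowska \cite{Fra89,Fra90}; see also \cite{FQ}. She introduced convexified high order variations and used them to prove inverse mapping theorems for uniformly smooth range spaces. In our notation, this corresponds to $\gamma=1$, where the points being averaged stay within $O(h)$ of $v$ and the order of regularity is $\alpha$. We claim no novelty for sufficiency in that case. When $\gamma<1$, as happens naturally for a Lipschitz mapping with $\alpha<1$, convexification changes the order of regularity and can destroy openness. Our results are the following.

1) An induction theorem with averaged steps holds in every complete metric space (Theorem~\ref{T1}). It contains \cite[Lemma~2.1 and Theorems~2.3, 2.4 and 2.12]{KKT} with the same estimates, and it extends the criteria of \cite[Theorems~3.4 and 4.7]{KKT}.

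2) A convexified form of \eqref{old}, with three general gauges, implies \eqref{reg} with a modulus given by two explicit integrals (Theorem~\ref{T3}). In Hilbert spaces and $\ell_q$ spaces, convergence of these integrals is also necessary, and the modulus is optimal up to a constant (Theorem~\ref{T4}).

3) For every Banach space $Y$ with $\dim Y\ge2$, the critical order of regularity under \eqref{H} is
\[
1-\frac{(1-\alpha)(q_Y-1)}{q_Y\gamma-1},
\]
where $q_Y$ is the supremum of the power types of smoothness of equivalent norms on $Y$. If this number is negative or $q_Y\gamma\le1$, then openness can fail (Theorem~\ref{T6}). In particular, even for $\gamma=1$, convexification is admissible exactly when $Y$ is superreflexive. The main ingredient is an equivalent norm which fails to be $q$-smooth at every point and at every scale (Theorem~\ref{T5}).

Section~\ref{S2} contains the induction theorem, and Section~\ref{S3} applies it to the two-variable model of \cite{KKT}. The convexified criterion is proved in Section~\ref{S4} and its optimality in Section~\ref{S5}. Section~\ref{S6} lists the questions left open.

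Open and closed balls are denoted by $B(x,r)$ and $\cB(x,r)$, and convex and closed convex hulls by $\co$ and $\cco$. Banach spaces are real. Random vectors take finitely many values, and $\xi$ is \emph{centred} if $\E\xi=0$. For $q\in[1,2]$, a norm is \emph{$q$-smooth} with constant $K\ge1$ if
\begin{equation}\label{smooth}
\E\|z+\xi\|^q\le\|z\|^q+K\,\E\|\xi\|^q\quad\text{for all $z$ and all centred $\xi$}.
\end{equation}
For $q>1$, this holds with some $K$ if and only if the modulus of smoothness is $O(t^q)$; cf.\ \cite{Pis,Xu}. Every norm is $1$-smooth, the norm of $\ell_q$ is $q$-smooth, and Hilbert norms are $2$-smooth with $K=1$. Thus $q_Y\in[1,2]$. By \cite{Pis}, $q_Y>1$ if and only if $Y$ is superreflexive.

\section{Regularity at a point}\label{S2}

In Sections~\ref{S2}--\ref{S4}, $X$ is a complete metric space and $p\ge1$ is fixed.

\subsection{Averaged steps}

A \emph{mixture} in a set is a finite family $(\la_i,u_i)$ of points $u_i$ of the set and weights $\la_i>0$ with $\sum\la_i=1$.

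\begin{definition}
Let $b,s\ge0$. A mixture $(\la_i,u_i)$ in $X$ is a \emph{$(b,s)$-step from $u\in X$} if
\begin{equation}\label{step}
\sum\la_i\,d(u_i,z)^p\le(d(u,z)+b)^p+s^p\quad\text{for all }z\in X.
\end{equation}
\end{definition}

The next proposition is immediate from the triangle inequality and \eqref{smooth}.

\begin{proposition}\label{P1}
\begin{enumerate}
\item[\rm(i)] Every mixture in $\cB(u,b)$ is a $(b,0)$-step from $u$.
\item[\rm(ii)] A $(b,s)$-step from $u'$ is a $(b',s')$-step from $u$ if $b'\ge b+d(u,u')$ and $s'\ge s$.
\item[\rm(iii)] Let $X$ be a subset of a $p$-smooth space with constant $K$, and let $\hat u:=\sum\la_iu_i$. Then $(\la_i,u_i)$ is a $(b,s)$-step from $u$ with $b=\|\hat u-u\|$ and $s^p=K\sum\la_i\|u_i-\hat u\|^p$.
\end{enumerate}
\end{proposition}

\subsection{Basic estimates}

We call $\Phi:\R_+\rightrightarrows X$ \emph{closed from the right} if $u\in\Phi(\tau)$ whenever $u_k\in\Phi(\tau_k)$, $u_k\to u$ and $\tau_k$ decreases strictly to $\tau$. The proof of the next theorem adapts the construction of Borwein and Preiss \cite{BP}; see \cite{KPS} for its metric form.

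\begin{theorem}\label{T1}
Let $\Phi:\R_+\rightrightarrows X$, $t>0$, $x\in\Phi(t)$, and let $R:\R_+\to\R_+$ be nonincreasing with $R(t)>0$. Suppose that, for every $\tau\in(0,t]$ and $u\in\Phi(\tau)\cap B(x,R(\tau))$, there are a $(b,s)$-step $(\la_i,u_i)$ from $u$ with $b+s>0$ and numbers $\tau_i\ge0$ such that $u_i\in\Phi(\tau_i)$ and
\begin{equation}\label{rad}
(R(\tau)+b)^p+s^p\le\sum\la_iR(\tau_i)^p.
\end{equation}
Suppose also that one of the following conditions holds:
\begin{enumerate}
\item[\rm(a)] $\Phi$ is closed from the right, and the steps can be chosen with all $\tau_i<\tau$;
\item[\rm(b)] $\gph\Phi$ is closed and $R$ is continuous.
\end{enumerate}
Then $d(x,\Phi(0))<R(0)$.
\end{theorem}

\begin{proof}
Put $r:=R(t)$, $\bar R:=R(0)$ and $\eps:=(r/\bar R)^p$. On $G:=\{(u,\tau)\mid u\in\Phi(\tau)\}$, define
\[
f(u,\tau):=d(u,x)^p-(1+\eps)R(\tau)^p.
\]
Call $(u,\tau)\in G$ \emph{good} if it equals $(x,t)$ or if $f(u,\tau)<f(x,t)$. In the latter case,
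\[
0\le d(u,x)^p<(1+\eps)(R(\tau)^p-r^p)\le R(\tau)^p.
\]
Hence every good pair satisfies $\tau\le t$ and $d(u,x)<R(\tau)$. It suffices to find a good pair with $\tau=0$. Suppose there is none. Set $L:=(3\bar R/r)^{p-1}$ and $\delta_n:=2^{-n-2}\eps/L$ for $n\ge0$.

\smallskip
\underline{Claim}. \emph{Let $P(u,\tau):=f(u,\tau)+\sum_n\delta_nd(u,z_n)^p$, where $(z_n)$ is a finite or infinite sequence in $B(x,\bar R)$. For every good pair $(u,\tau)$, there is $(u',\tau')\in G$ with $P(u',\tau')<P(u,\tau)$, and with $\tau'<\tau$ in case {\rm(a)}.}

Take the step given by the assumption, and let $\Delta:=\sum\la_iR(\tau_i)^p-R(\tau)^p$. By \eqref{rad}, $b\le\bar R$ and $\Delta\ge pr^{p-1}b+s^p>0$. The function $a\mapsto(a+b)^p-a^p$ is nondecreasing on $\R_+$, so \eqref{step} and \eqref{rad} give
\[
\sum\la_id(u_i,x)^p-d(u,x)^p\le(R(\tau)+b)^p-R(\tau)^p+s^p\le\Delta.
\]
Thus $\sum\la_if(u_i,\tau_i)\le f(u,\tau)-\eps\Delta$. Since $d(u,z_n)+b\le3\bar R$, we also have
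\[
\sum\la_id(u_i,z_n)^p-d(u,z_n)^p\le p(3\bar R)^{p-1}b+s^p\le L\Delta.
\]
Therefore $\sum\la_iP(u_i,\tau_i)\le P(u,\tau)-\eps\Delta/2$, which proves the claim.

\smallskip
Start with $(x_0,t_0):=(x,t)$, $P_0:=f$ and $v_0:=f(x,t)$. Given a good pair $(x_n,t_n)$ with $v_n=P_n(x_n,t_n)\le v_0$, put $P_{n+1}:=P_n+\delta_nd(\cdot,x_n)^p$. Let $G_{n+1}:=\{(u,\tau)\in G\mid\tau<t_n\}$ in case (a), and $G_{n+1}:=G$ in case (b). By the claim, $I_{n+1}:=\inf_{G_{n+1}}P_{n+1}<v_n$, and $I_{n+1}$ is finite. Choose $(x_{n+1},t_{n+1})\in G_{n+1}$ with
\[
v_{n+1}:=P_{n+1}(x_{n+1},t_{n+1})<\min\{v_n,\;I_{n+1}+\delta_{n+1}2^{-(n+1)p}\}.
\]
This pair is good because $f\le P_{n+1}$. For $k>n\ge1$,
\[
I_n+\delta_nd(x_k,x_n)^p\le P_k(x_k,t_k)\le v_n<I_n+\delta_n2^{-np}.
\]
Hence $d(x_k,x_n)<2^{-n}$, and $x_n$ converges to some $z$. Moreover, $v_n$ and $I_n$ have a common limit $v<v_0$.

Let $\tau$ be a cluster point of $(t_k)\subset[0,t]$. In both cases, $(z,\tau)\in G$. We also have $P_n(z,\tau)\le v$ for every $n$. This follows from $P_n(x_k,t_k)\le v_k$ for $k\ge n$, using $R(\tau)\ge R(t_k)$ in case (a) and the continuity of $R$ in case (b). Thus $P:=\sup_nP_n$ satisfies $P(z,\tau)\le v$, and $(z,\tau)$ is good. The claim yields a pair $(u',\tau')\in\bigcap_nG_n$ with $P(u',\tau')<v$. This contradicts $P(u',\tau')\ge I_n\to v$.
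\end{proof}

We shall use Minkowski's inequality in the form
\begin{equation}\label{mink}
(A+B)^p+D^p\le\big(A+(B^p+D^p)^{1/p}\big)^p\qquad(A,B,D\ge0).
\end{equation}
Recall that $\Phi$ is outer semicontinuous at $0$ if $u_k\in\Phi(\tau_k)$, $u_k\to u$ and $\tau_k\to0$ imply $u\in\Phi(0)$.

\begin{corollary}\label{C1}
Let $\Phi:\R_+\rightrightarrows X$ be outer semicontinuous at $0$, $t>0$ and $x\in\Phi(t)$. Let $a_n,b_n>0$ and $s_n\ge0$ satisfy $a_0=t$, $a_n\downarrow0$, $\sum b_n<\infty$ and $\sum s_n^p<\infty$. Define
\[
R_0:=0,\quad R_{n+1}:=\big((R_n+b_n)^p+s_n^p\big)^{1/p},\quad U_0:=\{x\},\quad U_n:=B(x,R_n)\ \ (n\ge1).
\]
Suppose that, for every $n$ and $u\in\Phi(a_n)\cap U_n$, some mixture in $\Phi(a_{n+1})$ is a $(b,s_n)$-step from $u$ with $b<b_n$. Then
\[
d(x,\Phi(0))<R_\infty:=\lim R_n\le\sum b_n+\Big(\sum s_n^p\Big)^{1/p}.
\]
\end{corollary}

\begin{proof}
The bound on $R_\infty$ follows from \eqref{mink} by induction. Let $b\in(0,b_0)$ be admissible for the step from $x$. Put $\Psi(1):=\{x\}$, $\Psi(2^{-n}):=\Phi(a_n)$ for $n\ge1$, $\Psi(0):=\Phi(0)$, and $\Psi(\tau):=\emptyset$ otherwise. Put $R:=b_0-b$ on $[1,\infty)$, $R:=R_n$ on $[2^{-n},2^{1-n})$ for $n\ge1$, and $R(0):=R_\infty$. Theorem~\ref{T1}(a) applies to $\Psi$ with $t=1$, if we use the parameters $(b,s_0)$ at level $1$ and $(b_n,s_n)$ at level $2^{-n}$.
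\end{proof}

\begin{corollary}\label{C2}
Let $\Phi:\R_+\rightrightarrows X$, $t,\rho>0$, $x\in\Phi(t)$, and let $\mu,\nu:\R_+\to\R_+$ be nondecreasing. Suppose that, for every $\tau\in(0,t]$ and $u\in\Phi(\tau)\cap B(x,\rho)$, there are a $(b,s)$-step $(\la_i,u_i)$ from $u$ with $b+s>0$ and numbers $\tau_i\ge0$ such that $u_i\in\Phi(\tau_i)$ and
\begin{equation}\label{munu}
b\le\mu(\tau)-\sum\la_i\mu(\tau_i),\qquad s^p\le\nu(\tau)-\sum\la_i\nu(\tau_i).
\end{equation}
Then $d(x,\Phi(0))<\rho$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] condition {\rm(a)} of Theorem~\ref{T1} holds and $\rho>\mu(t)+\nu(t)^{1/p}$;
\item[\rm(b)] $\gph\Phi$ is closed, $\mu$ and $\nu$ are continuous, and $\rho>p\mu(t)+\nu(t)^{1/p}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $R(\tau):=\rho-\nu(t)^{1/p}-\mu(\tau)+(\nu(t)-\nu(\tau))^{1/p}$ for $\tau\le t$, and $R(\tau):=R(t)$ for $\tau>t$. By \eqref{mink},
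\[
R(\tau_i)^p\ge\big(R(\tau)+\mu(\tau)-\mu(\tau_i)\big)^p+\nu(\tau)-\nu(\tau_i).
\]
Jensen's inequality and \eqref{munu} give \eqref{rad}.

(b) Put $R(\tau)^p:=\max\{0,\rho^p-p\rho^{p-1}\mu(\tau)-\nu(\tau)\}$. Then $R(t)>0$. For $\tau\le t$, Bernoulli's inequality gives $R(\tau)\le\rho-\mu(\tau)\le\rho-b$. Hence $(R(\tau)+b)^p\le R(\tau)^p+p\rho^{p-1}b$, and \eqref{rad} follows from \eqref{munu}.

In both cases, $0<R(t)\le R(0)\le\rho$, and Theorem~\ref{T1} applies.
\end{proof}

\begin{remark}\label{R1}
1. With $s_n=0$ and one-point mixtures, Corollary~\ref{C1} is exactly \cite[Lemma~2.1]{KKT}, which implies \cite[Theorems~2.3 and 2.4]{KKT}. To recover \cite[Theorem~2.12]{KKT}, apply Corollary~\ref{C2}(a) with $\nu=0$ to the mapping $\tau\mapsto\{u\in\Phi(\tau)\mid d(u,x)\le\mu(t)-\mu(\tau)\}$ on $[0,t]$.

2. The radius $R_\infty$ is optimal for $p=2$ and every choice of $(b_n)$ and $(s_n)$, already in the Euclidean plane. Define $R_n'$ by the same recursion with $b_n':=(1-\eps)b_n$, and let $\Phi(2^{-n})$ and $\Phi(0)$ be the circles about $x=0$ of radii $R_n'$ and $R_\infty'$. If $e,e'$ are orthonormal, the two points $(R_n'+b_n')e\pm s_ne'$ form a $(b_n',s_n)$-step from $R_n'e$, and $R_\infty'\ge R_\infty-\eps\sum b_n$. If either series diverges, the same example has $\Phi(0)=\emptyset$. This orthogonal move comes from Spencer's balancing game \cite{Spe}.

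3. The use of smoothness to replace summability by $p$-summability goes back to Lindenstrauss \cite{Lin}. Second-order conditions for error bounds, as in \cite{NZ}, rest on a related idea.
\end{remark}

\section{Regularity on a set}\label{S3}

Following \cite{KKT}, consider $F:X\times\R_+\rightrightarrows Y$, and write $F_t:=F(\cdot,t)$ and
\[
\delta(y,F,x):=\inf\{t>0\mid y\in F(x,t)\}.
\]
Let $\omega:\R_+\to\R_+$ be nondecreasing and upper semicontinuous, with $\omega(\infty):=\infty$. The mapping $F$ is \emph{regular on $W\subset X\times Y$} with modulus $\omega$ if $d(x,F_0^{-1}(y))\le\omega(\delta(y,F,x))$ for all $(x,y)\in W$.

\begin{theorem}\label{T2}
Suppose that, for every $(x,y)\in W$ with $\delta(y,F,x)<\infty$, there is $\bar t>\delta(y,F,x)$ with the following property. For every $t\in(0,\bar t)$ with $y\in F(x,t)$, the mapping $\Phi(\tau):=F_\tau^{-1}(y)$ satisfies either the assumptions of Theorem~\ref{T1} with $R(0)\le\omega(t)$ or those of Corollary~\ref{C1} with $R_\infty\le\omega(t)$. Then $F$ is regular on $W$ with modulus $\omega$.
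\end{theorem}

\begin{proof}
We have $d(x,F_0^{-1}(y))<\omega(t)$ for all such $t$. Let $t\to\delta(y,F,x)$ through these values, and use the upper semicontinuity of $\omega$.
\end{proof}

Each set of conditions in \cite[Theorems~3.4 and 4.7]{KKT} is reduced there to the assumptions of \cite[Lemma~2.1]{KKT}, with $\sum b_n$ bounded by the value of the modulus at $t$. By Remark~\ref{R1}.1, these criteria are special cases of Theorem~\ref{T2}.

\section{Conventional setting}\label{S4}

Let $Y$ be a Banach space, $F:X\rightrightarrows Y$, $(\bx,\by)\in\gph F$ and $q\in(1,2]$. Fix \emph{gauges} $m,s,\sigma:(0,h_0]\to\R_+$ such that
\begin{gather*}
m(h)/h\ \text{ and }\ s(h)^p/h\ \text{ are nonincreasing},\qquad m+s\not\equiv0,\\
\sigma\text{ is continuous},\qquad\sigma(h)\ge4h,\qquad\sigma(h)^q/h\to0\ \text{ as }h\downarrow0.
\end{gather*}

\begin{definition}\label{D2}
$F$ is \emph{convexly $(m,s,\sigma)$-open} near $(\bx,\by)$ if there are $\theta\in[0,1)$ and a neighbourhood $O$ of $(\bx,\by)$ with the following property. For all $(u,v)\in O\cap\gph F$, $h\in(0,h_0]$ and $z\in\cB(v,h)$, there is a mixture $(\la_i,(u_i,v_i))$ in $\gph F$ such that $(\la_i,u_i)$ is an $(m(h),s(h))$-step from $u$, and $\hat v:=\sum\la_iv_i$ satisfies
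\[
\|\hat v-z\|\le\theta h,\qquad\sum\la_i\|v_i-\hat v\|^q\le\sigma(h)^q.
\]
\end{definition}

For one-point mixtures and $s=0$, this is a local form of \eqref{old}. In general, none of the points $v_i$ needs to be close to $z$ on the scale $h$. Define
\begin{gather}
\eta(\tau):=\max\{h\in(0,h_0]\mid\sigma(h)^q\le h\tau^{q-1}\}\qquad(\tau>0),\label{eta}\\
\mu(t):=\int_0^t\frac{m(\eta(\tau))}{\eta(\tau)}\,d\tau,\qquad
\nu(t):=\int_0^t\frac{s(\eta(\tau))^p}{\eta(\tau)}\,d\tau.\label{int}
\end{gather}
The function $\eta$ is nondecreasing, and $\eta(\tau)\le\tau/4$ because $\sigma(h)\ge4h$. Both integrands are nonincreasing. So $\mu$ and $\nu$, when finite, are continuous and concave.

\begin{theorem}\label{T3}
Let $Y$ be $q$-smooth with constant $K$, and let $F$ have closed graph and be convexly $(m,s,\sigma)$-open near $(\bx,\by)$. If the integrals \eqref{int} converge, then $F$ is metrically regular at $(\bx,\by)$ with modulus
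\[
\omega:=C\,(\mu+\nu^{1/p}),\qquad\text{where }C:=\frac{5p}{1-\theta}\Big(\frac{2K}{1-\theta}\Big)^{1/(q-1)}.
\]
\end{theorem}

\begin{proof}
Put $A:=5/(1-\theta)$ and $c:=((1-\theta)/(2K))^{1/(q-1)}<1$, so that $C=pA/c$. Choose $r>0$ with $B(\bx,3r)\times B(\by,3r)\subset O$, and then $t_0\in(0,r)$ with $\omega(t_0)<r$.

We first prove \eqref{reg} for $x\in B(\bx,r)$ and $y\in B(\by,r)$ with $t:=d(y,F(x))\le t_0$. As $\gph F$ is closed, we may assume $t>0$. Let $\Phi$ be the mapping whose graph is the closure of $\{(\tau,u)\mid d(y,F(u))\le\tau\}$. Then $x\in\Phi(t)$ and $\Phi(0)=F^{-1}(y)$. Take any $\rho\in(\omega(t),r)$, and set
\[
\mu_1(\tau):=\frac Ac\,\mu(c\tau)+\eps\tau,\qquad\nu_1(\tau):=\frac Ac\,\nu(c\tau),
\]
where $\eps>0$ is so small that $p\mu_1(t)+\nu_1(t)^{1/p}<\rho$. We verify \eqref{munu} for $\mu_1$ and $\nu_1$.

Let $\tau\in(0,t]$ and $u\in\Phi(\tau)\cap B(x,\rho)$. Put $h:=\eta(c\tau)\le\tau/4$ and $a:=(1-\theta)h$. By \eqref{eta}, $K\sigma(h)^q\le a\tau^{q-1}/2$. Hence
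\[
\big((\tau-a)^q+K\sigma(h)^q\big)^{1/q}\le\tau\Big(1-\frac a{2\tau}\Big)^{1/q}\le\tau-\frac a4.
\]
We can therefore choose $0<\zeta<\min\{r,\eps a/5\}$ with
\begin{equation}\label{zeta}
\big((\tau-a+\zeta)^q+K\sigma(h)^q\big)^{1/q}\le\tau-a/5.
\end{equation}
There is $(u',v)\in\gph F$ with $d(u,u')<\zeta$ and $\|v-y\|<\tau+\zeta$, and this pair lies in $O$. Choose $z\in\cB(v,h)$ on the segment $[v,y]$ with $\|z-y\|\le\tau+\zeta-h$. Take the mixture of Definition~\ref{D2} for $(u',v)$, $h$ and $z$, and put $\tau_i:=\|v_i-y\|$. Then $u_i\in\Phi(\tau_i)$ and $\|\hat v-y\|\le\tau-a+\zeta$. By \eqref{smooth} and \eqref{zeta},
\[
\sum\la_i\tau_i\le\Big(\sum\la_i\tau_i^q\Big)^{1/q}\le\tau-a/5.
\]
The functions $\mu_1$ and $\nu_1$ are concave and nondecreasing. Almost everywhere on $(0,\tau)$, their derivatives are at least $Am(h)/h+\eps$ and $As(h)^p/h$, respectively. Since $Aa/5=h$, we obtain
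\begin{align*}
\mu_1(\tau)-\sum\la_i\mu_1(\tau_i)&\ge\mu_1(\tau)-\mu_1(\tau-a/5)\ge m(h)+\zeta,\\
\nu_1(\tau)-\sum\la_i\nu_1(\tau_i)&\ge\nu_1(\tau)-\nu_1(\tau-a/5)\ge s(h)^p.
\end{align*}
By Proposition~\ref{P1}(ii), $(\la_i,u_i)$ is an $(m(h)+\zeta,s(h))$-step from $u$. Corollary~\ref{C2}(b) gives $d(x,F^{-1}(y))<\rho$. Now let $\rho\downarrow\omega(t)$.

It remains to treat the case $d(y,F(x))>t_0$. Since $m+s\not\equiv0$, the monotonicity of the gauges gives $\omega(t_0)>0$. By the case just proved, for all $(x,y)$ close enough to $(\bx,\by)$,
\[
d(x,F^{-1}(y))\le d(x,\bx)+\omega(\|y-\by\|)\le\omega(t_0).
\]
As $\omega$ is nondecreasing, this completes the proof.
\end{proof}

\begin{remark}\label{R2}
1. Suppose that
\begin{equation}\label{hull}
\cB(v,h)\subset\cco\Big(F\big(\cB(u,m(h))\big)\cap\cB(v,\sigma(h)/2)\Big)
\end{equation}
for all $(u,v)\in\gph F$ near $(\bx,\by)$ and $h\in(0,h_0]$. By Proposition~\ref{P1}(i), $F$ is then convexly $(m,0,\sigma)$-open, with any $\theta\in(0,1)$ and any $p$.

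2. If $\sigma(h)=Mh$, then $\eta$ is linear near $0$. For small $t$, the modulus is then at most a constant multiple of
\[
\int_0^t\frac{m(h)}h\,dh+\Big(\int_0^t\frac{s(h)^p}h\,dh\Big)^{1/p}.
\]
The first term is the integral form of the series which follows \eqref{old}.
\end{remark}

\section{Optimality of the moduli}\label{S5}

\subsection{The integral test}

The examples need a property opposite to \eqref{smooth}.

\begin{definition}
The norm of $Y$ is \emph{$q$-rough} if there is $c\in(0,1]$ such that
\[
z\in\co\big\{z'\in\cB(z,r)\;\big|\;\|z'\|\ge\|z\|+c\,r^q\|z\|^{1-q}\big\}\quad\text{whenever }0<r\le\|z\|.
\]
\end{definition}

A Hilbert space of dimension at least two is $2$-rough: use the points $z\pm re$ with a unit vector $e\perp z$. The space $\ell_q$ is $q$-rough: take for $e$ a coordinate vector of large index.

All examples are assembled in the same way. Fix a unit vector $y_0\in Y$, and put $y_j:=10^{-j}y_0$ and $t_j:=10^{-j-1}$ for $j\ge1$. The balls $B(y_j,3t_j)$ are pairwise disjoint and do not contain $0$.

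\begin{lemma}\label{L1}
Let $\chi,\sigma:(0,h_0]\to\R_+$ be any functions. Let $g_j:Y\to[0,\infty]$ be lower semicontinuous and vanish outside $B(0,t_j)$. Suppose that, whenever $h\in(0,h_0]$ and $\|z-v\|\le h$,
\begin{equation}\label{alt}
g_j(z)\le g_j(v)+\chi(h)\quad\text{or}\quad z\in\co\{z'\in\cB(z,\sigma(h))\mid g_j(z')\le g_j(v)\},
\end{equation}
where the points $z'$ can be taken in $B(0,3t_j)$. Then $g:=\sup_jg_j(\cdot-y_j)$ is lower semicontinuous and satisfies \eqref{alt}. Moreover, $g(y_j)=g_j(0)$, and $g$ vanishes at $0$ and on the boundary of each ball $B(y_j,t_j)$.
\end{lemma}

\begin{proof}
If $g(z)=0$, the first alternative holds. Otherwise, $z\in B(y_j,t_j)$ for some $j$. It suffices to note that $g=g_j(\cdot-y_j)$ on $B(y_j,3t_j)$ and $g_j(v-y_j)\le g(v)$.
\end{proof}

\begin{theorem}\label{T4}
Let the norm of $Y$ be $q$-rough, $p\in[1,2]$, and let $m,s,\sigma$ be gauges as in Section~\ref{S4}. There are closed-graph mappings $F_1:\R\rightrightarrows Y$ and $F_2:\ell_p\rightrightarrows Y$, convexly $(m,s,\sigma)$-open near $(0,0)$ with $\theta=0$, and a constant $c_0>0$ such that, for all $j$,
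\[
d(y_j,F_i(0))\le t_j\ \ (i=1,2),\qquad d(0,F_1^{-1}(y_j))\ge c_0\mu(t_j),\qquad d(0,F_2^{-1}(y_j))\ge c_0\nu(t_j)^{1/p}.
\]
If one of the integrals \eqref{int} diverges, the corresponding mapping is not open at $(0,0)$. For $p=2$, the space $\ell_p$ can be replaced by the Euclidean plane.
\end{theorem}

\begin{proof}
Let $K$ be the smoothness constant of $\ell_p$. Put $\chi:=m$ for the construction of $F_1$, and $\chi:=s^p/(2K)$ for that of $F_2$. The function $\psi(\tau):=\chi(\eta(\tau))/\eta(\tau)$ is nonincreasing. With the roughness constant $c$, define
\[
L:=(16/c)^{1/(q-1)},\qquad g_j(v):=\int_{\min\{\|v\|,t_j\}}^{t_j}\psi(2Lr)\,dr.
\]
Then $g_j(0)\ge(2L)^{-1}\int_0^{t_j}\psi(r)\,dr$.

We check \eqref{alt}. Let $\|z-v\|\le h$ and $\tau:=\min\{\|v\|,t_j\}$. Every point $z'$ with $\|z'\|\ge\tau$ satisfies $g_j(z')\le g_j(v)$. So we may assume that $\tau-h\le\|z\|<\tau$.

If $\sigma(h)>2\tau$, the second alternative holds with the endpoints of a diameter of $\cB(0,\tau)$ through $z$. Now let $\sigma(h)\le2\tau$. Then $h\le\tau/2$ and $\|z\|\ge\tau/2\ge\sigma(h)/4$. If $\sigma(h)^q\ge h(L\tau)^{q-1}$, apply roughness with $r:=\sigma(h)/4$. It represents $z$ as a convex combination of points of $\cB(z,r)\subset B(0,3t_j)$ with norm at least
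\[
\|z\|+\frac c{16}\,\sigma(h)^q\tau^{1-q}\ge\|z\|+h\ge\tau.
\]
So the second alternative holds again. In the remaining case, $h\le\eta(L\tau)$ by \eqref{eta}, and
\[
g_j(z)-g_j(v)=\int_{\|z\|}^\tau\psi(2Lr)\,dr\le h\,\psi(L\tau)\le\chi(h).
\]

With the function $g$ of Lemma~\ref{L1} for the respective choice of $\chi$, define
\begin{equation}\label{F12}
F_1(u):=\{v\mid g(v)\le u\},\qquad F_2(u):=\{v\mid g(v)\le\|u\|^p\}.
\end{equation}
The graphs are closed and contain $(0,0)$, and the stated estimates follow from Lemma~\ref{L1}. If the relevant integral diverges, then $g(y_j)=\infty$, so no $y_j$ lies in the range.

Finally, let $(u,v)$ be a point of the graph and $z\in\cB(v,h)$. If $g$ satisfies the second alternative in \eqref{alt}, use the mixture of the corresponding points $(u,z')$. If it satisfies the first, use the single point $(u+m(h),z)$ for $F_1$. For $F_2$, use the points $(u\pm e,z)$ with equal weights, where $K\|e\|^p=s(h)^p$ and $\|u\pm e\|^p\ge\|u\|^p+\|e\|^p/2$. One can take for $e$ a multiple of a coordinate vector of large index or, in the Euclidean plane, a vector orthogonal to $u$. By Proposition~\ref{P1}, these mixtures satisfy Definition~\ref{D2}.
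\end{proof}

Observe that, for any $g$ provided by Lemma~\ref{L1} with $\chi=m$, the mapping $F_1$ in \eqref{F12} satisfies
\begin{equation}\label{exact}
\cB(v,h)\subset\co\Big(F_1\big(\cB(u,m(h))\big)\cap\cB(v,h+\sigma(h))\Big)
\end{equation}
for all $(u,v)\in\gph F_1$ and $h\in(0,h_0]$.

\subsection{Rough renormings}

The next theorem makes Theorem~\ref{T4} available in every Banach space.

\begin{theorem}\label{T5}
Let $\dim Y\ge2$. If $q_Y<q<2$ or $q=2$, then $Y$ has an equivalent $q$-rough norm.
\end{theorem}

The proof uses martingale value functions, in the manner of Pisier \cite{Pis}. The idea of building a norm for each scale and adding these norms is familiar from uniformly convex renormings; cf.\ \cite{Lan}. For $r>0$, put
\[
V_0^r(v):=\|v\|,\qquad V_{k+1}^r(v):=\sup\{\E V_k^r(v+\xi)\mid\xi\text{ centred},\ \|\xi\|\le r\}.
\]
Thus $V_k^r(v)$ is the supremum of $\E\|v+S_k\|$ over martingales with $S_0=0$ and increments of norm at most $r$. Each $V_k^r$ is convex, even and $1$-Lipschitz. Set $e_n:=V_n^1(0)$, so that $V_n^r(0)=re_n$. The sequence $(e_n)$ is nondecreasing, and $\sqrt{n/2}\le e_n\le n$, the lower bound being Khintchine's inequality.

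We need two published results.
\begin{enumerate}
\item[(P)] (Pisier \cite[Lemma~3.1 and Theorem~3.1]{Pis}.) Let $q\in(1,2]$. Suppose that $(\E\|S_n\|^2)^{1/2}\le Cn^{1/q}$ for all $n$ and all $Y$-valued martingales with $S_0=0$ and increments of norm at most $1$. Then $q_Y\ge q$. By approximation, it is enough to consider finitely valued martingales.
\item[(BE)] (de Bruijn and Erd\H os \cite{BE}.) Let $u_k\ge0$ and $u_{j+k}\le u_j+u_k+\varphi(j+k)$ for all $j,k\ge1$, where $\varphi$ is positive and increasing and $\sum\varphi(k)/k^2<\infty$. Then $u_k/k$ converges.
\end{enumerate}

\begin{lemma}\label{L2}
If $q>q_Y$, then $e_n\ge n^{1/q}$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
Let $(S_k)$ be a martingale with $S_0=0$ and increments of norm at most $1$. The sequence $V_{n-k}^1(S_k)$, $0\le k\le n$, is a supermartingale which starts at $e_n$ and ends at $\|S_n\|$. Given the past, each of its terms ranges in an interval of length $2$. The Azuma--Hoeffding inequality gives
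\begin{equation}\label{azuma}
\mathbb P\big(\|S_n\|>e_n+t\sqrt n\big)\le\exp(-t^2/2)\qquad(t>0).
\end{equation}
In particular, $(\E\|S_n\|^2)^{1/2}\le Ce_n$ with an absolute constant $C$.

Let $n,l\ge2$. Split a martingale of this kind with $nl$ steps into $l$ blocks of length $n$, with increments $D_1,\dots,D_l$. Put $T:=e_n+\sqrt{2n\log(nl)}$. By \eqref{azuma}, applied conditionally, $\mathbb P(\|D_i\|>T)\le1/(nl)$. Let $D_i'$ be $D_i\mathbf 1_{\{\|D_i\|\le T\}}$ minus its conditional expectation at the start of the block. Then $(D_i')$ is a martingale difference sequence with $\|D_i'\|\le2T$. Since $\|D_i\|\le n$, we have $\E\|D_i-D_i'\|\le2/l$. Consequently,
\[
e_{nl}\le2Te_l+2\le C'\log(nl)\,e_ne_l
\]
with an absolute constant $C'$. Apply (BE) to $u_k:=\log e_{2^k}$. As $(e_n)$ is monotone, $\log e_n/\log n$ converges to some $\beta\in[1/2,1]$. By (P), $q_Y\ge1/\beta$. Hence $\beta>1/q$.
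\end{proof}

\begin{lemma}\label{L3}
Suppose that $e_n\ge128\sqrt n$. There is a norm $N_n$ on $Y$ with $9\|\cdot\|\le N_n\le17\|\cdot\|$ and the following property. For every $v\in Y$, there is a centred $\xi$ such that
\[
\|\xi\|\le\frac{32\|v\|}{e_n}\qquad\text{and}\qquad\E N_n(v+\xi)\ge N_n(v)+\frac{\|v\|}n.
\]
\end{lemma}

\begin{proof}
Put $r:=4/e_n$ and $H:=\max_{0\le k\le n}(V_k^r-k/n)$. The function $H$ is convex, even and $1$-Lipschitz, $H\ge\|\cdot\|$, and $\min H=H(0)\in[3,4]$. If $\|w\|\le1$, the maximum defining $H(w)$ is attained at some $k\ge1$, because $V_0^r(w)<3$. By the definition of $V_k^r$, there is then a centred $\zeta$ with
\begin{equation}\label{gain}
\|\zeta\|\le r,\qquad\E H(w+\zeta)\ge\E V_{k-1}^r(w+\zeta)-\frac{k-1}n\ge H(w)+\frac3{4n}.
\end{equation}

We now make $H$ homogeneous. Let
\[
\mathcal A:=\{(f,a)\in Y^*\times\R_+\mid f+a\le H\}.
\]
This set is weak$^*$ compact and invariant under $f\mapsto-f$. It contains $(0,3)$, and its elements satisfy $\|f\|\le1$ and $a\le4$. If $f$ is a subgradient of $H$ at $w$, then $H(w)-f(w)\ge0$. Hence $H(w)=\max_{\mathcal A}(f(w)+a)$. The formula
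\[
N_n(v):=\max_{(f,a)\in\mathcal A}\big(f(v)+a^2\|v\|\big)
\]
defines a norm with the stated bounds.

By homogeneity, we may assume $\|v\|=1$. Let $(f,a)$ attain $N_n(v)$. Since $N_n(v)\ge9$, we have $2\le a\le4$. Put $\la:=2a\in[4,8]$. For $z\ne0$ and $a'\ge0$, we have $a'^2\|z\|\ge\la a'-a^2/\|z\|$. Therefore
\begin{equation}\label{persp}
N_n(z)\ge\la H(z/\la)-\frac{a^2}{\|z\|},\qquad\text{while}\qquad\la H(v/\la)-a^2\ge f(v)+a^2=N_n(v).
\end{equation}
Take $\zeta$ from \eqref{gain} for $w:=v/\la$, and put $\xi:=\la\zeta$. Then $\|\xi\|\le\rho:=32/e_n\le1/4$. The random variable $\ell:=\|v+\xi\|$ satisfies $\E\ell\ge1$ and
\[
\frac1\ell=1-(\ell-1)+\frac{(\ell-1)^2}\ell\le1-(\ell-1)+2\rho^2.
\]
So $\E(1/\ell)\le1+2\rho^2$. Now \eqref{gain} and \eqref{persp} give
\[
\E N_n(v+\xi)\ge N_n(v)+\frac{3\la}{4n}-2a^2\rho^2\ge N_n(v)+\frac3n-\frac{2^{15}}{e_n^2}\ge N_n(v)+\frac1n.\qedhere
\]
\end{proof}

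The next lemma turns an increase on average into an increase at every point.

\begin{lemma}\label{L4}
Let $N$ be a norm, $z\ne0$, and let $\xi$ be centred with $N(\xi)\le\rho$. Then $z$ is a convex combination of points $z'$ with $N(z')=\E N(z+\xi)$ and $N(z'-z)\le3\rho$.
\end{lemma}

\begin{proof}
Let $z+\xi$ take the values $z_i$ with probabilities $\la_i$, and put $\ell:=\sum\la_iN(z_i)>0$. For the nonzero $z_i$, take the points $z_i':=\ell z_i/N(z_i)$ with weights $\la_iN(z_i)/\ell$. The weights sum to $1$, the barycentre is $z$, and $N(z_i'-z_i)=|\ell-N(z_i)|\le2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
Let $q=2$. Write $Y=\R^2\oplus Z$ with $Z$ closed, and use the norm $(|w|^2+\|z\|^2)^{1/2}$, where $|\cdot|$ is Euclidean. Perturbations in $\R^2$ orthogonal to $w$ show that this norm is $2$-rough.

Let $q_Y<q<2$, and fix $q_1\in(q_Y,q)$. By Lemma~\ref{L2}, there is $j_0\ge1$ such that $e_n\ge n^{1/q_1}\ge128\sqrt n$ for all $n\ge2^{j_0}$. Then
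\[
N:=\sum_{j\ge j_0}j^{-2}N_{2^j}
\]
is an equivalent norm. Let $N(z)=1$ and $j\ge j_0$. Apply Lemma~\ref{L3} to the $j$th term and Jensen's inequality to all other terms. We obtain a centred $\xi$ with
\[
N(\xi)\le C2^{-j/q_1},\qquad\E N(z+\xi)\ge1+c_1j^{-2}2^{-j}\ge1+c_2\big(2^{-j/q_1}\big)^q,
\]
where $C,c_1,c_2>0$ do not depend on $z$ or $j$. Given $r\in(0,1]$, take the least $j\ge j_0$ with $3C2^{-j/q_1}\le r$. Then $2^{-j/q_1}\ge c_3r$, with $c_3>0$ independent of $r$. Lemma~\ref{L4} and homogeneity show that $N$ is $q$-rough.
\end{proof}

In spaces which are not superreflexive, convexification fails even when $\sigma$ is linear.

\begin{proposition}\label{P2}
Suppose that $Y$ is not superreflexive and $m(h)/h\to\infty$ as $h\downarrow0$. There are $M>0$ and a closed-graph mapping $F_1:\R\rightrightarrows Y$ which satisfies \eqref{exact} with $\sigma(h)=Mh$ and is not open at $(0,0)\in\gph F_1$.
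\end{proposition}

\begin{proof}
By James \cite{Jam}, $Y^*$ has the finite tree property. That is, there is $\delta>0$ such that, for every $n$, the unit ball of $Y^*$ contains a martingale $f_k=f_{k-1}+\epsilon_k\phi_k$, $k\le n$, with independent random signs $\epsilon_k$ and predictable $\phi_k$ of norm greater than $\delta$. Choose predictable unit vectors $x_k\in Y$ with $\phi_k(x_k)\ge\delta$. Then
\[
e_n\ge\E f_n\Big(\sum_{k\le n}\epsilon_kx_k\Big)\ge\delta n.
\]

Fix $j$. Choose $h_j\in(0,h_0]$ with $m(h)\ge17h/t_j$ for all $h\le h_j$. Then choose $n\ge t_j/h_j$ with $\delta n\ge128\sqrt n$. Put $N:=N_n$ and $g_j:=\max\{0,1-N/t_j\}$. We check \eqref{alt} with $\chi=m$ and $\sigma(h)=Mh$, where $M:=3264/\delta$.

Let $\|z-v\|\le h$, so that $N(v)\le N(z)+17h$. If $h\le h_j$ or $N(z)\ge t_j$, the first alternative holds. Let $h>h_j$ and $N(z)<t_j$. We claim that $z$ is a convex combination of points $z'\in\cB(z,Mh)$ with $N(z')\ge N(v)$. If $z=0$, take $z'=\pm v$. Otherwise, multiply the vector given by Lemma~\ref{L3} at $z$ by $17hn/\|z\|\ge1$. By convexity, the resulting centred vector $\xi$ satisfies
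\[
\E N(z+\xi)\ge N(z)+17h\ge N(v),\qquad\|\xi\|\le544h/\delta.
\]
Lemma~\ref{L4} provides the required points, with $\|z'-z\|\le(51/9)\cdot544h/\delta\le Mh$.

Replace each $z'$ with $N(z')>t_j$ by the point of $[z,z']$ at which $N=t_j$. The point $z$ stays in the convex hull, and all points now lie in $B(0,t_j)$ and satisfy $g_j(z')\le g_j(v)$. Thus Lemma~\ref{L1} applies. The mapping $F_1$ in \eqref{F12} satisfies \eqref{exact}, and $d(0,F_1^{-1}(y_j))=1$ for all $j$.
\end{proof}

\subsection{The critical H\"older exponent}

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$. For $q\in[1,2]$, put
\[
\kappa(q):=1-\frac{(1-\alpha)(q-1)}{q\gamma-1}\quad\text{if }q\gamma>1,\qquad\kappa(q):=-\infty\quad\text{if }q\gamma\le1.
\]
This function is nondecreasing, and it is continuous where it is finite.

\begin{theorem}\label{T6}
Let $Y$ be a Banach space with $\dim Y\ge2$.
\begin{enumerate}
\item[\rm(i)] Let $\kappa(q_Y)>0$, let $X$ be a complete metric space, and let $F:X\rightrightarrows Y$ have closed graph and satisfy \eqref{H} near $(\bx,\by)\in\gph F$. Then $F$ is H\"older regular at $(\bx,\by)$ of every order in $(0,\kappa(q_Y))$. If $Y$ has an equivalent $q_Y$-smooth norm, the order $\kappa(q_Y)$ is attained.
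\item[\rm(ii)] For every positive $\kappa'>\kappa(q_Y)$, there is a closed-graph mapping $F:\R\rightrightarrows Y$ which satisfies \eqref{H} near $(0,0)\in\gph F$ and is not H\"older regular of order $\kappa'$ there.
\item[\rm(iii)] If $\kappa(q_Y)<0$, this mapping can be chosen not open at $(0,0)$. The same holds if $\kappa(q_Y)=0$ and $Y$ has an equivalent $q_Y$-rough norm, in particular if $q_Y=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{H} is preserved, with another $M$, when the norm of $Y$ is replaced by an equivalent one. So are the conclusions. Take $M\ge2$, a small $h_0\le1$, and the gauges
\[
m(h):=Mh^\alpha,\qquad s:=0,\qquad\sigma(h):=2Mh^\gamma.
\]
They are admissible if $q\gamma>1$. Near $0$, $\eta(\tau)$ is then a constant multiple of $\tau^{(q-1)/(q\gamma-1)}$. Hence, for small $t$, $\mu(t)$ is a constant multiple of $t^{\kappa(q)}$ if $\kappa(q)>0$, and it is infinite otherwise.

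(i) Choose an equivalent $q$-smooth norm with $q$ close to $q_Y$, or with $q=q_Y$ if there is one. Apply Theorem~\ref{T3} and Remark~\ref{R2}.1.

(ii), (iii) Suppose first that $q_Y\gamma>1$. If $Y$ has an equivalent $q_Y$-rough norm, put $q:=q_Y$. Otherwise, $q_Y<2$ by Theorem~\ref{T5}, and we take $q\in(q_Y,2)$ so close to $q_Y$ that $\kappa(q)<\kappa'$ in (ii), or $\kappa(q)<0$ in (iii). Equip $Y$ with an equivalent $q$-rough norm, and take $F_1$ from Theorem~\ref{T4}. By \eqref{exact}, it satisfies \eqref{H}. If $\kappa(q)\le0$, it is not open at $(0,0)$. If $\kappa(q)>0$, then $d(y_j,F_1(0))\le t_j$ and $d(0,F_1^{-1}(y_j))\ge c\,t_j^{\kappa(q)}$ for some $c>0$ and all large $j$. This excludes the order $\kappa'$.

Suppose now that $q_Y\gamma\le1$. Condition \eqref{H} becomes stronger as $\gamma$ increases. If $q_Y>1$, increase $\gamma$ to a value slightly above $1/q_Y$. Then $\kappa(q_Y)$ is finite and negative, and the previous case applies. If $q_Y=1$, apply Proposition~\ref{P2} with $m(h)=h^\alpha$.
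\end{proof}

\begin{corollary}\label{C3}
Let $Y$ be a Banach space with $\dim Y\ge2$, and let $k>1$. Consider Lipschitz mappings $f$ from complete metric spaces into $Y$ such that, for some $a,r_0>0$,
\begin{equation}\label{lip}
\cB(f(u),ar^k)\subset\cco f(\cB(u,r))\quad\text{for all $u$ and all $r\in(0,r_0]$}.
\end{equation}
If $k<2-1/q_Y$, the supremum of the orders of H\"older regularity shared by all such mappings is
\[
\frac{2q_Y-1-kq_Y}{q_Y-k}.
\]
If $k>2-1/q_Y$, such a mapping need not be open. If $Y$ is a Hilbert space, the order $(3-2k)/(2-k)$ is attained for $k<3/2$, and openness can fail for $k=3/2$.
\end{corollary}

\begin{proof}
For a Lipschitz mapping, \eqref{lip} implies \eqref{H} with $\alpha=\gamma=1/k$. For $k<q_Y$, the displayed number is $\kappa(q_Y)$. The positive assertions follow from Theorem~\ref{T6}(i).

For the negative ones, let $F$ be the mapping constructed in the proof of Theorem~\ref{T6}(ii) or (iii). Equip $\gph F$ with the maximum metric, and put $f(u,v):=v$. Since $F$ satisfies \eqref{H} on its whole graph, $f$ satisfies \eqref{lip}. There are points $x_j=(0,v_j)\in\gph F$ with $\|v_j-y_j\|=O(t_j)$, and $d(x,f^{-1}(y_j))\ge d(0,F^{-1}(y_j))$ for both $x=x_j$ and $x=(0,0)$. Hence $f$ inherits from $F$ the failure of regularity or of openness.
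\end{proof}

\section{Concluding remarks}\label{S6}

The approximate solvability assumed in the criteria of \cite{KKT} can be replaced by its convexified form. The effect on the modulus depends on the spread of the points being averaged and on the geometry of the range space. For power gauges, the critical order depends on that space only through $q_Y$. Three questions are not settled here.

1) If $Y$ has no equivalent $q_Y$-smooth norm, Theorem~\ref{T6} does not say whether the order $\kappa(q_Y)$ is attained. If $Y$ has no equivalent $q_Y$-rough norm, it does not decide openness when $\kappa(q_Y)=0$.

2) For $Y=\R^2$, the examples in Corollary~\ref{C3} are defined on closed subsets of $\R^3$. We do not know whether $3/2$ remains critical for Lipschitz mappings defined on a whole Euclidean space.

3) The radius in Corollary~\ref{C1} is exact for $p=2$, but we have not optimized the constant $C$ in Theorem~\ref{T3}.

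\end{document}
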